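# A Short and Uniform Proof of Correctness for Group-Operation Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with one hidden ReLU layer can learn to multiply in a finite group, and Wu et al. (2025) explain many of them as sums of *$\rho$-set circuits*. Their explanation rests on a theorem: such a circuit is bi-equivariant and, for certain representations, gives the correct product a maximal logit. We derive both assertions from one three-line computation. Writing the ReLU as the length of an interval turns the logit into an integral of terms $v^\top\rho(g)v$, and Cauchy–Schwarz finishes the proof. The argument never decomposes a representation, so it also removes the restriction on $\rho$. As by-products, we obtain an explicit margin and an exact criterion for perfect accuracy.

## 1 Introduction

A mechanistic explanation of a neural network makes two claims: that the weights implement some circuit, and that the circuit solves the task. The first is tested by experiment. The second is mathematics, and its proof tells us which features of the circuit matter.

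Multiplication in a finite group is a setting where both claims can be made precise. Chughtai et al. (2023) explained trained networks through representations, and Stander et al. (2024) through cosets. Wu et al. (2025) connected these accounts through the $\rho$-set circuit, which has one neuron for each pair of vectors in a set permuted by a representation $\rho$.

Wu et al. label no single statement as their main theorem. We give that name to the two guarantees announced with their central equation (their Section 4.1):

1. **Bi-equivariance** (their Proposition B.3). The logit of $z$ on input $(x,y)$ depends only on $x^{-1}zy^{-1}$.
2. **Correctness** (their Lemma G.5). The logit is maximized at $z=xy$, provided that $\rho$ and the $\rho$-set arise from a permutation representation by projecting away fixed vectors.

Their proof of correctness lifts the circuit to that permutation representation and tracks the discarded summand. For other $\rho$-sets, including the icosahedron that they extract from models trained on $A_5$, they give only a heuristic reason for correctness.

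We show that the lift is unnecessary. The idea is that **a threshold cuts a centered $\rho$-set into two parts whose sums are opposite vectors**, and the ReLU adds up these cuts.

This paper makes three contributions:

- We prove both guarantees in one short argument, valid for every representation and every $\rho$-set (Section 4).
- We recover the accuracy verifier of Wu et al., and add a margin bound and a description of all ties (Section 5).
- We compare the proof with earlier arguments and correct a side lemma about individual neurons (Section 6).

The proof of the theorem is entirely contained in Section 4.1.

## 2 Related work

**Circuits for group composition.** The closest work is Wu et al. (2025). The circuit, the re-indexing that opens our proof, the evaluation of the sign circuit and the verifier are theirs. We know of no other proof of their correctness lemma. For modular addition, Yip et al. (2024) read a sum over ReLU neurons as an approximate integral over phases. Our integral runs over thresholds and is exact.

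**Provable solutions.** Morwani et al. (2024) and He et al. (2026) analyze this task with quadratic activations, and Marchetti et al. (2026) with polynomial ones. Gu et al. (2026) construct ReLU networks for abelian groups by approximating a square with a piecewise-linear function. These results concern different circuits.

**Cuts and positive definiteness.** Our tool is classical. Writing a number as an integral of threshold indicators is the layer-cake representation (Lieb & Loss, 2001). The same device decomposes the metric $|p-q|$ into cuts (Deza & Laurent, 1997), showing that it has negative type in the sense of Schoenberg (1938). Our last step is the standard reason why a positive definite function on a group peaks at the identity. What we add is the observation that these ideas apply to the $\rho$-set circuit.

## 3 Preliminaries

### 3.1 Mathematical background: representations and $\rho$-sets

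Let $G$ be a finite group with identity $e$. A *representation* is a homomorphism $\rho\colon G\to O(d)$, so that $\rho(g)^\top=\rho(g^{-1})$, as in Wu et al. It is an *irrep* if it has no invariant subspace other than $0$ and $\mathbb R^d$.

A *$\rho$-set* is a finite family $\mathcal B$ of vectors in $\mathbb R^d$, possibly with repetitions, that every $\rho(g)$ permutes. Its sum $s=\sum_{b\in\mathcal B}b$ therefore satisfies $\rho(g)s=s$. In particular, $s=0$ when $\rho$ is a nontrivial irrep.

### 3.2 Task and model

On input $x,y\in G$, a network with $m$ neurons assigns each $z\in G$ the logit

$$
f_\theta(z\mid x,y)=w_b(z)+\sum_{i=1}^m w_u^i(z)\operatorname{ReLU}\big[w_l^i(x)+w_r^i(y)\big].
$$

Its *accuracy* is the fraction of inputs on which $xy$ is the unique maximizer. We call $f$ *bi-equivariant* if it depends only on $x^{-1}zy^{-1}$. Equivalently, $f(z\mid gx,yh)=f(g^{-1}zh^{-1}\mid x,y)$ for all $g,h\in G$.

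Given a $\rho$-set $\mathcal B$ and a vector $a\in\mathbb R^d$, the *$\rho$-set circuit* is the network

$$
f(z\mid x,y)=-\sum_{b,b'\in\mathcal B}b^\top\rho(z)b'\,\operatorname{ReLU}\big[b^\top\rho(x)a-a^\top\rho(y)b'\big]. \tag{1}
$$

## 4 Group composition by thresholds

### 4.1 The threshold identity

For $t\in\mathbb R$, let $v_t$ be the sum of those $b\in\mathcal B$ with $a^\top b>t$. Everything follows from the identity

$$
\boxed{\,f(z\mid x,y)=\int_{\mathbb R}\Big(v_t^\top\rho(x^{-1}zy^{-1})\,v_t-v_t^\top s\Big)\,dt.\,} \tag{2}
$$

The integrand is a step function that vanishes for large $|t|$, where $v_t$ is $0$ or $s$.

**Theorem 4.1.** *For every representation $\rho$, every $\rho$-set $\mathcal B$ and every $a\in\mathbb R^d$, the circuit (1) satisfies (2). It is bi-equivariant, and $f(z\mid x,y)$ is maximized at $z=xy$.*

*Proof.* Put $g=x^{-1}zy^{-1}$. Then

$$
\begin{aligned}
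f(z\mid x,y)
&=-\sum_{b,b'\in\mathcal B}b^\top\rho(g)b'\,\operatorname{ReLU}[a^\top b-a^\top b']\\
&=-\int v_t^\top\rho(g)(s-v_t)\,dt\\
&=\int\big(v_t^\top\rho(g)v_t-v_t^\top s\big)\,dt .
\end{aligned}
$$

The first line re-indexes (1) by $b\mapsto\rho(x)b$ and $b'\mapsto\rho(y^{-1})b'$. The second inserts $\operatorname{ReLU}[p-q]=\int\mathbf 1\{p>t\}\,\mathbf 1\{q\le t\}\,dt$ and sums over $b$ and $b'$ separately. The third uses $\rho(g)s=s$.

The result depends only on $g$. By Cauchy–Schwarz, $v_t^\top\rho(g)v_t\le\|v_t\|^2$, with equality when $g=e$, that is, when $z=xy$. ∎

### 4.2 The sign circuit and whole models

For a homomorphism $\chi\colon G\to\{\pm1\}$, Wu et al. observe a variant that uses the bias:

$$
c_+\chi(z)\big(|\chi(x)+\chi(y)|-1\big)+c_-\chi(z)\big(1-|\chi(x)-\chi(y)|\big). \tag{3}
$$

Each absolute value costs two neurons. Since $|p\pm q|=1\pm pq$ for $p,q\in\{\pm1\}$, this *sign circuit* equals $(c_++c_-)\chi(x^{-1}zy^{-1})$.

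An *idealized model* is a sum of multiples $cf$ of circuits (1) and of sign circuits (3). Adding up the pieces gives the following.

**Corollary 4.2.** *Every idealized model is bi-equivariant. If its coefficients $c,c_+,c_-$ are nonnegative, its logits are maximized at $z=xy$.*

Appendix A checks that Theorem 4.1 and Corollary 4.2 contain the two statements of Wu et al. in their original form.

## 5 From the identity to guarantees on performance

**Compact proofs.** A *verifier*, in the sense of Gross et al. (2024), turns weights and a proposed interpretation into a valid lower bound on accuracy. By Corollary 4.2, one forward pass reveals every logit of an idealized model. The verifier of Wu et al. needs no other fact about the circuit. Appendix B proves its soundness and its running time of $O(m|G|^2)$.

**Margins and ties.** Subtracting two instances of (2) gives, with $g=x^{-1}zy^{-1}$,

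$$
f(xy\mid x,y)-f(z\mid x,y)=\frac12\int\|v_t-\rho(g)v_t\|^2\,dt. \tag{4}
$$

Suppose that $\rho$ is an irrep and that $a$ and the elements of $\mathcal B$ are unit vectors, as in the observations of Wu et al. Lemma C.1 shows that the gap (4) is at least

$$
\frac{|\mathcal B|^2}{4d^2}\,\|a-\rho(g)a\|^2,
$$

and that it vanishes when $\rho(g)a=a$. Thus **the circuit has perfect accuracy exactly when no $g\ne e$ fixes $a$.** If $\rho$ is faithful, this holds for every unit vector $a$ outside finitely many proper subspaces.

## 6 Revisiting earlier arguments: simplices, irreps and cosets

### 6.1 The permutation-matrix proof

The proof of Lemma G.5 in Wu et al. uses an ambient permutation representation, a splitting $V\oplus W$, orthonormal bases and two projections. Six equalities between Frobenius inner products reduce the logit to a constant minus a weighted sum of entries of a permutation matrix. The weights are nonnegative and vanish on the diagonal, so the identity wins. Our proof replaces this apparatus with the second and third lines of the display in Theorem 4.1.

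Their hypothesis is also restrictive. Among vectors supported on one orbit of coordinates, only the constant ones can be projected away. An orbit of $k$ vectors must therefore span at least $k-1$ dimensions, so it is a simplex. The twelve vertices of the icosahedron in $\mathbb R^3$ are excluded.

For the icosahedron, nonnegative weights with zero diagonal are in fact not enough. If all the weight sits on one pair $b,b'$ of adjacent vertices, then $-b^\top\rho(g)b'$ is maximized only when $\rho(g)b'=-b$, which fails at $g=e$. A general proof needs a further property of the ReLU, and the decomposition into thresholds supplies it.

### 6.2 Irreps and separating hyperplanes

For a nontrivial irrep we have $s=0$, so (2) becomes

$$
f(z\mid x,y)=\operatorname{tr}\big(\rho(x^{-1}zy^{-1})Z\big),\qquad Z=\int v_tv_t^\top\,dt\succeq0.
$$

This is the character formula of Chughtai et al., with a positive semidefinite matrix in place of the identity. In their Appendix B.2, Wu et al. leave open whether, in general, a hyperplane separating $\rho(e)$ from the other $\rho(g)$ can be realized by a $\rho$-set circuit. Section 5 shows that it can for every faithful irrep. Faithfulness is clearly necessary.

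### 6.3 Cosets and individual neurons

Lemma G.6 of Wu et al. is a separate claim, not used in the theorem. It says that if $\rho$ is a complex irrep and $w(g)=\operatorname{tr}(\rho(g)A)$ is constant on the cosets of a subgroup $H$, then $w(g)=a^\top\rho(g)b$ for some $a,b$. This needs an additional hypothesis.

The matrices of a complex irrep span all $d\times d$ matrices (Serre, 1977, §6.2), so $w$ determines $A$. Hence $w(gh)=w(g)$ for all $g\in G$ and $h\in H$ exactly when $H$ fixes every column of $A$. If the $H$-fixed vectors form a line, then $A=ba^\top$ with $b$ on that line, and the conclusion follows. This covers their main example, the standard irrep of $S_5$ with $H=S_4$.

For the same irrep and $H=\{e,(12)\}$, however, the matrix $A=I+\rho((12))$ has $H$-fixed columns and rank three. The corresponding $w$ is a counterexample to the unrestricted claim.

## 7 Discussion

**What is simplified.** The original proof is not long. The gain is that one computation now gives both guarantees, with no auxiliary representation and no hypothesis on $\rho$ to check. The original argument keeps one advantage: on simplices, it would work for any nonnegative activation that vanishes at zero.

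**Limitations.** That training produces $\rho$-set circuits is an empirical finding of Wu et al., and we ran no experiments. They also report models in which $a$ varies between neurons or some pairs $(b,b')$ are missing. Neither their theorem nor ours covers those models.

## 8 Conclusion

Up to a constant, a $\rho$-set circuit compares each threshold sum $v_t$ with its image under $\rho(x^{-1}zy^{-1})$ and adds the inner products. Each comparison is best when $z=xy$. This accounts for the symmetry and the correctness of the circuit, for all representations at once.

## A The original statements in detail

### A.1 Correctness

In Lemma G.5 of Wu et al., $G$ permutes the coordinates of $\mathbb R^n=V\oplus W$, an orthogonal sum of invariant subspaces with trivial action on $W$. Let $\rho$ be the action on $V$ and $b_i$ the projection of the $i$th standard basis vector onto $V$, both written in an orthonormal basis of $V$. The lemma asserts that, for every $a\in V$,

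$$
\varphi(g)=\Big\langle\rho(g),\,-\sum_{i,j}\operatorname{ReLU}[a^\top(b_i-b_j)]\,b_jb_i^\top\Big\rangle
$$

is maximized at $g=e$, where $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

The projection commutes with $G$, so the $b_i$ form a $\rho$-set. Since $\langle\rho(g),b_jb_i^\top\rangle=b_i^\top\rho(g^{-1})b_j$, we have $\varphi(g)=f(g^{-1}\mid e,e)$, and Theorem 4.1 applies. The assumption that $G$ acts trivially on $W$ is not used.

### A.2 Bi-equivariance

Proposition B.3 of Wu et al. asserts bi-equivariance for networks that satisfy their Observations B.1 and B.2 exactly. In such a network the neurons fall into blocks, each with its own $(\rho,\mathcal B,a)$. Neuron $i$ of a block carries a label $(b,b')\in\mathcal B^2$ and has weights

$$
w_l^i(x)=\sigma_i\,b^\top\rho(x)a,\qquad
w_r^i(y)=-\sigma_i\,a^\top\rho(y)b',\qquad
w_u^i(z)=-\tau_i\,b^\top\rho(z)b'. \tag{5}
$$

In their notation, $\sigma_i\ge0$ is the singular value $s_i$, and $\tau_i=r_is_i^2$. By positive homogeneity of the ReLU, this neuron contributes $\sigma_i\tau_i$ times the $(b,b')$ term of (1).

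When $d>1$, the observations say that the numbers $\sigma_i\tau_i$ have the same total $c$ for every label, so the block computes $cf$. When $d=1$, we have $\mathcal B=\{\pm1\}$ and $\rho=\chi$. The total is then $c_+$ for each label with $b=-b'$ and $c_-$ for each label with $b=b'$. Together with the bias $(c_--c_+)\chi$, this gives (3). The network is therefore an idealized model, and Corollary 4.2 applies.

## B Accuracy bounds via bi-equivariance

The following verifier is that of Wu et al. (their Appendix E), included for completeness. We count exact arithmetic operations and take $G$ to be given with its multiplication table and the matrices of its irreps. The interpretation $\pi$ lists blocks, labels and scales as in Appendix A.2, with each $\rho$ an irrep and each $\mathcal B$ nonzero. Unassigned neurons receive zero weights.

Write $u(z)=(w_u^i(z))_{i\le m}$, and let $h(x,y)\in\mathbb R^m$ be the vector of ReLU activations. Tildes mark the same quantities for the idealized model.

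1. Check that $\pi$ satisfies the conditions of Appendix A.2, and return $0$ if it does not. Otherwise build $\tilde\theta$ from (5) and the sign biases.
2. Compute $\beta=\max_{g\ne e}f_{\tilde\theta}(g\mid e,e)$.
3. Return the fraction of pairs $(x,y)$ with $f_\theta(xy\mid x,y)>\beta+D(x,y)$, where

$$
D=\max_z\|u(z)-\tilde u(z)\|\cdot\|h\|+\max_z\|\tilde u(z)\|\cdot\|h-\tilde h\|+\|w_b-\tilde w_b\|_\infty .
$$

**Proposition B.1.** *For every $\theta$ and $\pi$, the output is at most the accuracy of $f_\theta$. The running time is $O(m|G|^2)$.*

*Proof.* We have

$$
f_\theta-f_{\tilde\theta}=(u-\tilde u)^\top h+\tilde u^\top(h-\tilde h)+(w_b-\tilde w_b),
$$

which is at most $D$ by Cauchy–Schwarz. By Corollary 4.2, $f_{\tilde\theta}(z\mid x,y)\le\beta$ whenever $z\ne xy$. Every wrong logit of $f_\theta$ is thus at most $\beta+D(x,y)$, so each counted pair is classified correctly.

For the running time, consider a block with $n=|\mathcal B|$. A nonzero orbit spans an irrep, so $d\le|G|$ and a valid block has $d\le n$. A valid block also has $\Omega(n^2)$ neurons. The verifier checks these sizes first. Computing all vectors $\rho(g)b$ and matching them against $\mathcal B$ then costs $O(|G|(nd^2+n^2d))=O(n^2|G|^2)$, for a total of $O(m|G|^2)$ over all blocks.

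With those vectors stored, each of the $3m|G|$ weights in (5) is one inner product of length $d\le|G|$. Step 2 and the maxima in $D$ cost $O(m|G|)$. Each of the $|G|^2$ tests in step 3 costs $O(m)$. ∎

## C Additional proofs

**Lemma C.1.** *Let $\rho$ be an irrep of dimension $d$, let $\mathcal B$ be a $\rho$-set of $n\ge1$ unit vectors, and let $\|a\|=1$. Write $\Delta(g)$ for the gap (4). Then*

$$
\Delta(g)\ge\frac{n^2}{4d^2}\,\|a-\rho(g)a\|^2,
$$

*and $\Delta(g)=0$ if and only if $\rho(g)a=a$.*

*Proof.* The symmetric matrix $\sum_b bb^\top$ commutes with every $\rho(g)$, so its eigenspaces are invariant and it is scalar. Its trace is $n$, so it equals $(n/d)I$. Since $|a^\top b|\le1$,

$$
\int_{-1}^1v_t\,dt=\sum_{b\in\mathcal B}(a^\top b+1)\,b=\frac nd\,a+s .
$$

Apply $I-\rho(g)$, which annihilates $s$, and use Cauchy–Schwarz on $[-1,1]$:

$$
\frac{n^2}{d^2}\,\|a-\rho(g)a\|^2\le2\int_{-1}^1\|v_t-\rho(g)v_t\|^2\,dt\le4\Delta(g).
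$$

This proves the bound, and shows that $\Delta(g)=0$ forces $\rho(g)a=a$. Conversely, if $\rho(g)a=a$, then $\rho(g)$ permutes $\{b\in\mathcal B:a^\top b>t\}$ for every $t$. It therefore fixes every $v_t$, and $\Delta(g)=0$. ∎

The constant $1/4$ is best possible: for the sign irrep with $\mathcal B=\{\pm1\}$, $a=1$ and $\rho(g)=-1$, both sides equal $4$.
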